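# Exact Covariate Balance Is Asymptotically Free for Optimal Transport Weights in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A matched comparison should pair similar units, and it should give both groups the same means of important covariate functions. These goals are usually traded against each other. We prove that the trade-off vanishes in large samples. Suppose that the two samples have comparable sizes, that their covariates have densities bounded above and below on $[0,1]^d$ with $d\ge3$, and that any cap on the weights exceeds the largest treatment odds. Take any prespecified measurable functions whose maximal leverage is $o(n/\log n)$. Then balancing all of them exactly is feasible with probability tending to one, and it multiplies the optimal transport cost by $1+o_p(1)$. This holds for distance and squared-distance costs, with or without replacement, and with or without a variance penalty. No smoothness is required. The leverage condition cannot be weakened to $O(n/\log n)$, and the statement is false for $d=1$. As a consequence, when the treatment odds stay below one, a linear program followed by random rounding gives a pair matching with asymptotically minimal total distance. The ordinary paired $t$-test on these pairs is asymptotically valid if the control outcome regression has more than $d/2$ derivatives and standard moment conditions hold.

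## 1 Introduction

Matching adjusts for confounding by comparing each treated unit with controls that resemble it. With several continuous covariates, the discrepancies within pairs do not cancel fast enough, and the bias can exceed the standard error (Abadie and Imbens, 2006). Balancing weights instead force selected covariate functions to have equal means in the two groups (Hainmueller, 2012; Zubizarreta, 2015). They offer no direct protection against functions left off the list.

It is natural to combine the two ideas by minimizing total distance subject to balance constraints. This is the principle behind fine balance (Rosenbaum et al., 2007) and mixed integer matching (Zubizarreta, 2012). Dunipace (2021) places these methods in the framework of Causal Optimal Transport (COT), and argues that researchers can have distributional balance and moment balance together. Constraints can only increase a minimum, however, and that paper does not bound the increase. In practice the trade-off is computed one data set at a time (Pimentel and Kelz, 2020). We know of no result that gives its size in large samples.

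There is reason to expect a high price. With $n$ treated units, the unconstrained total squared distance has order $n^{1-2/d}$. Moving one unit a fixed distance for each constraint would overwhelm this total long before the number of constraints approached $n$. Moreover, the imbalance left by matching is partly systematic.

We show that the relative price nevertheless tends to zero. The result assumes $d\ge3$, covariate densities bounded above and below on a cube, comparable group sizes, enough controls everywhere, and a leverage condition that allows up to $o(n/\log n)$ constraints. The balanced functions can otherwise be arbitrary. For example, fine balance on any prespecified partition of the covariate space is free once the expected number of controls in every category is much larger than $\log n$. If the balanced functions approximate the outcome regression well enough, the constraints remove the bias of matching while leaving its closeness intact.

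The proof rests on a local symmetry. At the scale of neighboring units, a nearly optimal matching can be made as likely to send $x$ to $y$ as $y$ to $x$. It then balances every function in expectation, and a small reserve of controls can absorb the random imbalance that remains.

Section 2 gives the setting. Section 3 states the main theorem, its limits, and its consequences for inference. Section 4 relates it to earlier methods, and Section 5 concludes. Proofs are in Appendix A.

## 2 Setup

### 2.1 The potential outcomes framework

We have two independent iid samples. The controls $i=1,\dots,m$ have covariates $X_i$ with density $q$ and outcomes $Y_i=Y_i(0)$. The treated units $j=1,\dots,n$ have covariates $X'_j$ with density $p$ and outcomes $Y'_j=Y'_j(1)$. For a control unit, write $\mu_0(x)$ and $\sigma_0^2(x)$ for the conditional mean and variance of the outcome.

### 2.2 Causal estimands

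The target is the average effect on the treated, $\tau=E\{Y'(1)-Y'(0)\}$. Given *loads* $u_i\ge0$ that sum to $n$, we estimate it by

$$\hat\tau=\frac1n\sum_jY'_j-\frac1n\sum_iu_iY_i. \tag{1}$$

The load $u_i$ is the possibly fractional number of times that control $i$ is used.

### 2.3 Identifying assumptions

**Assumption 1.** There is no interference, and $E\{Y'(0)\mid X'=x\}=\mu_0(x)$.

**Assumption 2.** The covariates lie in $[0,1]^d$ with $d\ge3$. The densities $p$ and $q$ are fixed, measurable, bounded, and bounded away from zero. As $n\to\infty$, $m/n\to\rho\in(0,\infty)$.

Assumption 1 is needed only for inference. Under Assumption 2, the limiting odds of treatment are $\omega=p/(\rho q)$.

## 3 Optimal Transport with Exact Balance

### 3.1 Problem formulation

Fix an exponent $r\in[1,2]$, a cap $\gamma\in(0,\infty]$, and a penalty $\kappa\ge0$. A *plan* is a nonnegative $m\times n$ matrix $P$ whose columns sum to one and whose loads $u_i=\sum_jP_{ij}$ are at most $\gamma$. Let $h=n^{-1/d}$, the typical spacing between units, and define

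$$J(P)=\frac1n\sum_{i,j}P_{ij}\Big(\frac{|X_i-X'_j|}{h}\Big)^r+\frac\kappa n\sum_iu_i^2. \tag{2}$$

Let $J_0$ be the minimum over plans, and let $P^0$ be the minimizer of least Euclidean norm, with loads $u^0$. When $\kappa=0$, the choice $\gamma=\infty$ gives nearest neighbor matching and $\gamma=1$ gives optimal pair matching without replacement. A positive $\kappa$ penalizes the variance of the weights.

Let $1,B_1,\dots,B_K$ be linearly independent measurable functions with span $\mathcal V$. They are nonrandom, but they may change with $n$. The balanced problem adds the constraints

$$\sum_iu_iB_k(X_i)=\sum_jB_k(X'_j),\qquad k=1,\dots,K. \tag{3}$$

Write $J_B$ for its minimum, with $J_B=\infty$ if it is infeasible. Let $P^B$ be any minimizer chosen from the covariates alone, with loads $u^B$.

### 3.2 Convergence

Two more conditions are needed.

**Assumption 3.** $\sup_x\omega(x)<\gamma$.

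**Assumption 4.** The maximal leverage

$$\zeta^2=\sup_{0\ne f\in\mathcal V}\frac{\sup_xf(x)^2}{\int f^2q}$$

satisfies $\zeta^2\log n/n\to0$.

Assumption 3 is automatic when there is no cap. For pair matching, it says that the propensity score stays below one half. Assumption 4 is the usual condition for a stable empirical Gram matrix (Cohen et al., 2013). We always have $K+1\le\zeta^2$. For piecewise polynomials of fixed degree on a regular grid, $\zeta^2=O(K)$. For the indicators of a partition, $\zeta^{-2}$ is the smallest control probability of a category.

**Theorem 1.** *Under Assumptions 2–4, the balanced problem is feasible with probability tending to one, and*

$$J_B/J_0\to1\quad\text{in probability}.$$

*Moreover, $J_0$ and $1/J_0$ are $O_p(1)$.*

The same conclusion follows when (3) is required only up to tolerances, since that minimum lies between $J_0$ and $J_B$. The functions $B_k$ may also involve variables that are omitted from the distance, provided those variables have the same conditional law given $X$ in both groups.

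In two important cases the solution itself barely moves.

**Corollary 1.** *Let Assumptions 2–4 hold.*

*(a) If $\kappa>0$, then $n^{-1}\sum_i(u_i^B-u_i^0)^2\to0$ in probability.*

*(b) If $\kappa=0$ and $\gamma=\infty$, then $P^B$ sends all but $o_p(n)$ of the treated mass to its nearest control.*

The next proposition shows what goes wrong without the assumptions.

**Proposition 1.**

*(a) Let $p=q=1$, and balance the indicators of $\lceil2\rho n/\log n\rceil$ cells of equal volume. Then $\zeta^2=O(n/\log n)$, and the problem is infeasible with probability tending to one.*

*(b) If $\{\omega>\gamma\}$ has positive volume, balancing its indicator is infeasible with probability tending to one.*

*(c) Let $d=1$, $p=q=1$, $\gamma=\infty$ and $\kappa=0$. There is a single function, depending on $n$ and satisfying Assumption 4, for which $J_B\ge(\log n)^r$ with probability bounded away from zero, although $J_0=O_p(1)$.*

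### 3.3 Statistical inference

For a plan satisfying (3) and any $f\in\mathcal V$, we can subtract $f$ from $\mu_0$ without changing its imbalance. Jensen's inequality then gives

$$\Big|\frac1n\sum_iu_i\mu_0(X_i)-\frac1n\sum_j\mu_0(X'_j)\Big|\le\min\big\{2\|\mu_0-f\|_\infty,\ hJ(P)^{1/r}\operatorname{Lip}(\mu_0-f)\big\}. \tag{4}$$

In the second bound, the gains from balance and from closeness multiply.

**Assumption 5.** The functions $\mu_0$ and $\sigma_0^2>0$ are continuous, $E(Y_i^4\mid X_i)$ is bounded, $E(Y_j'^2)<\infty$, and

$$\inf_{f\in\mathcal V}\min\{\|\mu_0-f\|_\infty,\ h\operatorname{Lip}(\mu_0-f)\}=o(n^{-1/2}).$$

One choice of $\mathcal V$ serves every $\mu_0$ that is Hölder of some order $s>d/2$. Take piecewise polynomials of degree $\lfloor d/2\rfloor$ on a regular grid with about $n/\log^2n$ cells. Assumption 4 holds, and Taylor's theorem gives the approximation condition.

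Let

$$T(u)=\frac1n\sum_j\{Y'_j-\mu_0(X'_j)\}-\frac1n\sum_iu_i\{Y_i-\mu_0(X_i)\}.$$

This is (1) with its bias removed by an oracle that knows $\mu_0$. With loads $\omega(X_i)$, the oracle estimator $T(\omega)$ is asymptotically normal with the efficient variance of Hahn (1998).

**Theorem 2.** *Let Assumptions 1–5 hold, let $\kappa>0$, and compute $\hat\tau$ with $u^B$. Then*

$$\hat\tau=T(u^0)+o_p(n^{-1/2})=\tau+O_p(n^{-1/2}).$$

*Furthermore, for every $t>0$,*

$$\lim_{\kappa\to\infty}\limsup_{n\to\infty}\Pr\{\sqrt n\,|\hat\tau-T(\omega)|>t\}=0.$$

Thus the constraints act as a perfect bias correction, although the weights remain nonnegative and never use the outcomes. A large penalty brings the estimator arbitrarily close to an efficient one.

### 3.4 Constructing matched pairs

Now take $\gamma=1$ and $\kappa=0$, so that the balanced problem is a linear program. Whole pairs generally cannot balance real-valued functions exactly, but rounding loses little.

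**Proposition 2.** *Any optimal vertex $P^B$ can be randomly rounded, in polynomial time, to a pair matching $P^*$ without replacement. Given the covariates, $EP^*=P^B$, and every bounded $f$ satisfies*

$$E\Big\{\sum_i(u^*_i-u^B_i)f(X_i)\Big\}^2\le\frac K4(\sup f-\inf f)^2.$$

*Under Assumptions 2–4, $J(P^*)/J_0\to1$ in probability.*

**Theorem 3.** *Let Assumptions 1–5 hold with $\gamma=1$ and $\kappa=0$. Let $\hat\tau$ and $S^2$ be the sample mean and variance of the $n$ outcome differences within the pairs of $P^*$. Then*

$$\sqrt n(\hat\tau-\tau)/S\Rightarrow N(0,1).$$

The same pairs are therefore asymptotically as close as those of optimal matching, and they support an unadjusted paired analysis.

## 4 Connections to Existing Methods

**Causal Optimal Transport.** Dunipace (2021) reweights each arm toward the pooled sample. Consider that problem with the unregularized transport cost. Units already in the arm can be matched to themselves for free, so the unconstrained cost is that of matching the other arm to its nearest neighbors. Adding these self-matches to $P^B$ gives a plan that satisfies that paper's balancing constraints with zero tolerance. Theorem 1 therefore applies to each arm. We do not treat the Sinkhorn divergence version of COT.

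**Fine balance and mixed integer matching.** Let $\gamma=1$ and $\kappa=0$, and let the $B_k$ indicate categories. Then (3) is fine balance, and the optimal vertices are already pair matchings (Rosenbaum et al., 2007). Theorem 1 compares their total distance with that of the optimal matching of Rosenbaum (1989). Proposition 2 gives a polynomial-time counterpart to the programs of Zubizarreta (2012).

**Matching for balance.** The closest statistical result is that of Wang and Zubizarreta (2023). They prove asymptotic normality and efficiency for matchings that maximize the number of matches subject to approximate balance, when that program has a solution. Their objective contains no distance, so it does not address the comparison in Theorem 1.

**Inference after inexact matching.** Abadie and Imbens (2011) remove the bias with an outcome regression. Abadie and Imbens (2012) make it negligible by taking the control pool much larger than the treated sample. Guo and Rothenhäusler (2023) show that unadjusted tests can fail after optimal matching, and Jin (2026) studies when matching alone suffices for balance and inference. Sävje (2022) identifies the obstruction behind Assumption 3. Theorem 3 uses comparable sample sizes and no outcome adjustment.

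**Minimax weights.** When $r=1$, the optimal transport cost is the worst-case bias over 1-Lipschitz outcomes, which underlies the optimality results of Kallus (2020) and Armstrong and Kolesár (2021). With $\kappa=0$, Theorem 1 shows that weights can asymptotically attain the smallest such bias allowed by the cap while having no bias at all on $\mathcal V$.

**Random matching.** We borrow localization into blocks from the theory of random matchings (Barthe and Bordenave, 2013), and shifted grids from Arora (1998). The transport estimate follows the smoothing method of Ambrosio et al. (2019) and Bobkov and Ledoux (2021). We also use the rejection rule of Hastings (1970), cross-fitting (Chernozhukov et al., 2018), and dependent rounding (Gandhi et al., 2006).

## 5 Summary and Remarks

Under Assumptions 2–4, exact balance has no first-order cost in the matching objective. The order $n/\log n$ in the leverage condition is the order at which feasibility itself can fail.

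Three questions remain. First, the theorem gives no rate, and convergence may be slow when $d$ is large. Second, we have not settled $d=2$, where our transport estimate loses a logarithm. Third, the theorem does not cover the balancing of confounders that are omitted from the distance.

## Appendix A: Proofs

Constants $c,C>0$ depend only on $d,r,\gamma,\kappa,\rho,p,q$, unless a subscript shows otherwise. We identify weights on units with atomic measures, and densities with measures. We write $\sigma(f)=\int f\,d\sigma$, $|\sigma|$ for total mass, and $\|f\|_2^2=\int f^2q$.

A *partial plan* obeys the cap and has column sums at most one. Formula (2), with the same $n$ and $h$, also defines $J$ on partial plans and on subsets of units. Fix finite constants with

$$\sup\omega<\gamma_1<\gamma_2<\gamma.$$

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Phi$ with intensity $\lambda$, it states that $E\sum_{x\in\Phi}F(x,\Phi)=\int EF(x,\Phi+\delta_x)\lambda(x)\,dx$.

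### A.1 Three lemmas

**Lemma 1 (completing a partial plan).** *Let $P$ be a partial plan with deficits $y_j=1-\sum_iP_{ij}$. Let $P'$ be a plan on the same units with loads at most $\gamma_2$. Then there are a vector $t\ge0$ with $\|t\|\le C\|y\|$ and a plan $P''$ with $P''_{ij}\le P_{ij}+P'_{ij}t_j$.*

*Proof.* If $\gamma=\infty$, take $t=y$ and equality above. Otherwise, the row and column sums bound the operator norms by $\|P\|^2\le\gamma$ and $\|P'\|^2\le\gamma_2$. Hence $A=\gamma^{-1}P^\top P'$ has norm at most $(\gamma_2/\gamma)^{1/2}<1$.

The contraction $t\mapsto y+At$ preserves the unit cube, because its $j$th coordinate is at most $y_j+(1-y_j)\gamma_2/\gamma$. Let $t$ be its fixed point, so that $\|t\|\le C\|y\|$. Put $s=P't\le\gamma_2$ and

$$P''_{ij}=(1-s_i/\gamma)P_{ij}+P'_{ij}t_j.$$

Column $j$ sums to $1-y_j-(At)_j+t_j=1$. Row $i$ sums to at most $(1-s_i/\gamma)\gamma+s_i=\gamma$. ∎

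For $k\in\mathbb Z^d$, let $e_k(x)=\prod_l\cos(\pi k_lx_l)$. For a signed measure $\sigma$ on the cube, set

$$\|\sigma\|_\ell^2=\sum_{k\ne0}|k|^{-2}e^{-\ell^2|k|^2}\sigma(e_k)^2.$$

Since $d\ge3$,

$$\sum_{k\ne0}|k|^{-2}e^{-\ell^2|k|^2}\le C\ell^{2-d}\qquad(0<\ell\le1). \tag{5}$$

Let $W_2^2$ denote the least total squared distance over couplings of two measures of equal mass.

**Lemma 2 (transport at two scales).** *Let $\mu_b,\nu_b,\alpha_b$, for $b=1,2$, be finite nonnegative measures on the cube. Put $\mu=\mu_1+\mu_2$ and $\nu=\nu_1+\nu_2$. Suppose that $\alpha_1$ has density at least $\theta>0$ and that $|\mu|=|\nu|\ge|\alpha_1|+|\alpha_2|-\theta/2$. Then, for $\ell_1,\ell_2>0$,*

$$W_2^2(\mu,\nu)\le C\sum_{b=1}^2\Big\{\ell_b^2(|\mu_b|+|\nu_b|)+\frac{\|\mu_b-\alpha_b\|_{\ell_b}^2+\|\nu_b-\alpha_b\|_{\ell_b}^2}{\theta}\Big\}.$$

*Proof.* Lift each measure to the torus $\mathbb R^d/2\mathbb Z^d$ by giving the coordinates independent random signs. The lift of $\sigma$ has Fourier coefficients $\sigma(e_k)$. Folding the torus back onto the cube is 1-Lipschitz, so it suffices to work on the torus.

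Convolve the measures with index $b$ with a Gaussian of covariance $\ell_b^2I/\pi^2$. This multiplies their coefficients by $e^{-\ell_b^2|k|^2/2}$, and costs at most $C\ell_b^2$ per unit mass. Call the resulting sums $\mu'$, $\nu'$ and $\alpha'$. Add a signed multiple of the uniform law to $\alpha'$ to make its mass $|\mu|$. Its density with respect to that law is still at least $\theta/2$, and its coefficients at $k\ne0$ are unchanged.

Peyre (2018) proves that, for measures of equal mass on a connected Riemannian manifold,

$$W_2(\alpha',\mu')\le2\sup\Big\{(\mu'-\alpha')(f):\int|\nabla f|^2d\alpha'\le1\Big\}.$$

By Parseval's identity, the right side is at most $C\theta^{-1/2}\sum_b\|\mu_b-\alpha_b\|_{\ell_b}$. The same argument applies to $\nu'$, and the triangle inequality finishes the proof. ∎

**Lemma 3 (local weights concentrate).** *Consider a possibly marked Poisson process on the cube with intensity at most $Cn$, and let $L\ge1$. Suppose $\sigma$ gives each point a weight in $[0,CL^d]$ that is determined by the configuration within sup-distance $Lh$ of that point. Then $\xi=\sigma-E\sigma$ satisfies, for bounded $f$ and $t>0$,*

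$$E\xi(f)^2\le CL^{3d}n\|f\|_2^2,\qquad \Pr\{|\xi(f)|>t\}\le C\exp\Big(-\frac{c_Lt^2}{n\|f\|_2^2+t\|f\|_\infty}\Big). \tag{6}$$

*Proof.* Partition space into cells $Q$ of side $Lh$. Let $Z_Q$ be the contribution of $Q$ to $\sigma(f)$, and let $N_Q$ be its number of points. For $k\ge2$,

$$|Z_Q|^k\le(CL^d)^k\|f\|_\infty^{k-2}N_Q^{k-1}\sum_{x\in Q}f(x)^2,$$

where the sum is over points of the process. The Mecke formula gives

$$E|Z_Q|^k\le(CL^d)^k\|f\|_\infty^{k-2}\,E(N_Q+1)^{k-1}\,Cn\int_Qf^2.$$

Here $E(N_Q+1)\le CL^d$ and $E(N_Q+1)^{k-1}\le k!\,Ee^{N_Q+1}\le C_Lk!$. Cells whose indices are congruent modulo 3 contribute independently. Sum the variances, and apply the moment form of Bernstein's inequality, within each of the $3^d$ classes. ∎

### A.2 Proof of Theorem 1

Fix a small $\varepsilon>0$ and a large $L$. Call a random variable *negligible* if it tends to zero in probability when we take $\limsup_{n\to\infty}$, then $\limsup_{L\to\infty}$, and then let $\varepsilon\to0$.

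Extend both samples to infinite iid sequences. Put $m_1=\lceil\varepsilon m\rceil$, and divide the first $2m_1$ controls into *reserves* $R_1$ and $R_2$ of equal size. Independently draw Poisson variables $N$ and $M$ with means

$$n'=(1-\varepsilon)n,\qquad m'=(1-3\varepsilon)m.$$

The *core* consists of the first $N$ treated units and the $M$ controls that follow the reserves. These form independent Poisson processes, and they are independent of the reserves.

With probability tending to one, the core and reserves lie within the actual sample. Moments below are computed without conditioning on this event, and comparisons with the actual sample are made on it. For small $\varepsilon$ and large $n$, we have $n'p\le\gamma_1m'q$ and $np\le\gamma_1mq$.

**Step 1: a local plan is nearly optimal.**

Call a cube $Q\subset[0,1]^d$ *supplied* if its core counts satisfy $N(Q)\le\gamma_2M(Q)$. Since $\gamma_1<\gamma_2$, a Poisson Chernoff bound gives

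$$\Pr(Q\text{ is not supplied})\le e^{-cn\operatorname{vol}(Q)}. \tag{7}$$

For $z\in\mathbb R^d$, the *block* $Q_z$ is the cube with center $z$ and side $Lh$. It is *good* if it lies in $[0,1]^d$, is supplied, and holds at most $C_1L^d$ core units. Choose $C_1$ so that a block inside $[0,1]^d$ is good with probability at least $1-2e^{-cL^d}$.

In a good block, let $P^z$ be the least-norm minimizer of $J$ among plans on its core units. Otherwise set $P^z=0$. Write $\operatorname{av}$ for the operation $(Lh)^{-d}\int dz$, and define

$$\bar P=\operatorname{av}P^z.$$

The blocks containing a given point have total weight one under $\operatorname{av}$. Thus $\bar P$ is a partial plan, and $J(\bar P)\le\operatorname{av}J(P^z)$ by Jensen's inequality. Treated mass is lost only in blocks that are not good. By Cauchy–Schwarz,

$$E(N-|\bar P|)\le Cne^{-cL^d}+o(n), \tag{8}$$

where $|\bar P|$ is the sum of the entries and the last term accounts for blocks crossing the boundary.

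We next build an auxiliary plan $P'$ in each good block. Bisect the block repeatedly in all coordinates. Stop at a cube if it has no treated unit or if one of its $2^d$ children is not supplied. Every terminal cube is supplied. Spread each treated unit evenly over the controls in its terminal cube, which gives loads at most $\gamma_2$.

Let $hD_j$ be the diameter of the terminal cube of unit $j$. By (7) and Cauchy–Schwarz, a dyadic subcube of side $th$, with $t\ge1$, is terminal for at most $Ct^de^{-ct^d}$ treated units in expectation. There are $(L/t)^d$ such subcubes, and smaller subcubes have $D_j\le\sqrt d$. Summing over dyadic $t$ gives $E\sum_jD_j^{2r}\le CL^d$ for each block. Consequently

$$\mathcal D=n^{-1}\operatorname{av}\sum_jD_j^{2r}\quad\text{satisfies}\quad E\mathcal D\le C,$$

where only good blocks contribute. Comparing $P^z$ with $P'$ shows that

$$EJ(\bar P)\le C. \tag{9}$$

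For a sharper comparison, restrict $P^0$ to the core units of a good block, and complete it with Lemma 1. Let $u$ and $y$ be the loads and deficits of the restriction. Since $\|P't\|\le\gamma_2^{1/2}\|t\|$, completion increases $nJ$ by at most

$$\|t\|\Big(\sum_jD_j^{2r}\Big)^{1/2}+C\kappa\big(\|u\|\|t\|+\|t\|^2\big),\qquad \|t\|^2\le C\sum_jy_j.$$

The average of $J$ over the restrictions is at most $J_0$. Put $\mathcal Y=n^{-1}\operatorname{av}\sum_jy_j$. Optimality of $P^z$ and Cauchy–Schwarz give

$$J(\bar P)\le J_0+C\big\{\mathcal Y^{1/2}(\mathcal D^{1/2}+J_0^{1/2})+\mathcal Y\big\}. \tag{10}$$

A deficit arises when the control is outside the core or outside the block. The blocks containing $X'_j$ but not $X_i$ have weight at most $\sqrt d\,|X_i-X'_j|/(Lh)$. Therefore

$$\mathcal Y\le\frac1n\sum_{i\notin\text{core}}u_i^0+\frac{\sqrt d\,(1+J_0)}L. \tag{11}$$

By exchangeability of the controls and independence of $M$, the first term has expectation at most $E(m-M)_+/m\le4\varepsilon$ for large $n$.

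**Step 2: balance every function in expectation.**

Apply the Mecke formula to both processes. The mean of $\sum_{ij}\bar P_{ij}\delta_{(X_i,X'_j)}$ has density

$$G(x,y)=m'n'q(x)p(y)\,\chi(x,y).$$

Here $\chi(x,y)\in[0,1]$ is the expected entry of $\bar P$ between an added control at $x$ and an added treated unit at $y$. It vanishes unless $|x-y|_\infty\le Lh$. We claim that

$$\iint|G(x,y)-G(y,x)|\,dx\,dy=o(n). \tag{12}$$

Let $x$ be an interior Lebesgue point of $p$ and $q$. Center the processes at $x$, rescale by $1/h$, and restrict them to $[-L,L]^d$. Their intensities converge in $L^1$ to constants. Their laws therefore converge in total variation to those of homogeneous Poisson processes.

After rescaling, the block rule does not depend on $n$. Uniformly in $v\in[-L,L]^d$, it follows that

$$\chi(x,x+hv)\to\chi_0(0,v),\qquad \chi(x+hv,x)\to\chi_0(v,0),$$

where $\chi_0$ is the corresponding function for the homogeneous processes. The reflection $w\mapsto v-w$ preserves their laws and the block rule, and it exchanges $0$ and $v$. Hence $\chi_0(0,v)=\chi_0(v,0)$.

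Both $q(x)p(x+hv)$ and $q(x+hv)p(x)$ converge to $p(x)q(x)$ in $L^1(dv)$. Thus $n^{-1}\int|G(x,y)-G(y,x)|\,dy\to0$. This quantity is bounded by $CL^d$, so dominated convergence proves (12).

Now shrink the entries by setting

$$P^{\rm s}_{ij}=\bar P_{ij}\min\Big\{1,\frac{G(X'_j,X_i)}{G(X_i,X'_j)}\Big\},$$

with a zero entry if the denominator vanishes. The mean density of $P^{\rm s}$ is $\min\{G(x,y),G(y,x)\}$, which is symmetric. Its control marginal $u^{\rm s}$ and treated marginal $a^{\rm s}$ therefore have the same mean density, say $g\le n'p$. By (8) and (12),

$$\int(n'p-g)\le Cne^{-cL^d}+o(n). \tag{13}$$

We restore the missing load from unused capacity. For a core control, let $c_i=(\gamma_2-u_i^{\rm s})_+$, and let $\bar c$ be the mean density of $\sum_ic_i\delta_{X_i}$. Then $\bar c\ge\gamma_2m'q-g>n'p-g$ almost everywhere. Define

$$u_i^+=c_i\,\frac{n'p-g}{\bar c}(X_i)\ \text{ on the core},\qquad v_i=\frac{\varepsilon np}{2m_1q}(X_i)\ \text{ on the reserves}.$$

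These satisfy $u_i^{\rm s}+u_i^+\le\gamma$ and $c\le v_i\le\gamma_1/2$. Writing $a=\sum_{j\le n}\delta_{X'_j}$, we have the exact identity

$$E(u^{\rm s}+u^++v)=n'p+\varepsilon np=Ea. \tag{14}$$

Let $a^{\rm c}$ be the counting measure of the core treated units. Lemma 3 applies to $u^{\rm s}$, $u^+$, $a^{\rm s}$ and $a^{\rm c}$.

**Step 3: remove the random imbalance.**

Let $v^{(1)}$ and $v^{(2)}$ be the restrictions of $v$ to the two reserves. By (14),

$$u^{\rm s}+u^++v-a=\xi_1+\xi_2,$$

where $\xi_2=v^{(1)}-Ev^{(1)}$ and $\xi_1$ contains the other centered terms. For $b=1,2$, the measure $\xi_b$ is independent of $R_b$. It satisfies (6), by Lemma 3 and the ordinary Bernstein inequality.

Let $\phi$ be a vector of $L^2(q)$-orthonormal basis functions for $\mathcal V$, so that $|\phi(x)|^2\le\zeta^2$. Put $\Sigma_b=\sum_{i\in R_b}\phi(X_i)\phi(X_i)^\top$.

The matrix Chernoff inequality (Tropp, 2012) concerns sums of independent positive semidefinite $k\times k$ matrices of norm at most $R$. If the sum has mean $\lambda I$, its least eigenvalue is below $\lambda/2$ with probability at most $ke^{-\lambda/(8R)}$. Hence $\Sigma_b\succeq m_1I/2$, except with probability at most $\zeta^2e^{-m_1/(8\zeta^2)}\to0$.

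On that event define, for $i\in R_b$,

$$f_i=\phi(X_i)^\top\Sigma_b^{-1}\phi,\qquad \Delta_i=-\xi_b(f_i).$$

Off the event, set $\Delta_i=0$. On it, $\sum_{i\in R_b}\Delta_i\phi(X_i)=-\xi_b(\phi)$. When both events hold, the loads

$$u=u^{\rm s}+u^++v+\Delta \tag{15}$$

therefore satisfy $u(f)=a(f)$ for every $f\in\mathcal V$, including the constants.

Put $\eta=e^{-L}$. We have $\|f_i\|_2\le2\zeta/m_1$ and $\|f_i\|_\infty\le2\zeta^2/m_1$. Condition on $R_b$, apply (6), and take a union bound:

$$\Pr\{|\Delta_i|>\eta v_i\text{ for some }i\}\le Cn\exp(-c_{\varepsilon,L}\,n/\zeta^2)\to0. \tag{16}$$

So, with probability tending to one, all loads in (15) lie in $[0,\gamma]$.

We also need a Fourier bound. We have $\sum_{i\in R_b}\Delta_ie_k(X_i)=-\xi_b(\Pi_be_k)$, where $\Pi_b$ is least squares projection onto $\mathcal V$ using the points of $R_b$. On the Gram matrix event,

$$\|\Pi_be_k\|_2^2\le\frac2{m_1}\sum_{i\in R_b}e_k(X_i)^2\le2.$$

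Conditioning on $R_b$ and using (6) gives

$$E\Delta(e_k)^2\le CL^{3d}n\quad\text{for every }k. \tag{17}$$

**Step 4: match what remains.**

Work on the event $\mathcal E$ that the core and reserves lie in the sample, both Gram matrix bounds hold, $|\Delta_i|\le\eta v_i$ for all $i$, and $|a^{\rm s}|\le E|a^{\rm s}|+n^{2/3}$. By the preceding steps and (6), $\Pr(\mathcal E)\to1$.

The measures $\mu=a-a^{\rm s}$ and $\nu=u-u^{\rm s}$ are nonnegative and have equal mass. Split them as follows:

$$\mu_1=(1-\eta)(a-a^{\rm c}),\qquad \nu_1=(1-\eta)v,\qquad \alpha_1=(1-\eta)\varepsilon np,$$

$$\mu_2=\eta(a-a^{\rm c})+a^{\rm c}-a^{\rm s},\qquad \nu_2=\eta v+\Delta+u^+,\qquad \alpha_2=\eta\varepsilon np+n'p-g.$$

Each part is nonnegative on $\mathcal E$. For large $n$, Lemma 2 applies with $\theta=c\varepsilon n$, since $|\mu|-|\alpha_1|-|\alpha_2|=E|a^{\rm s}|-|a^{\rm s}|$. Take

$$\ell_1=\varepsilon^{-1/d}h,\qquad \ell_2=e^{L/4}h.$$

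The first parts have expected mass at most $C\varepsilon n$. Conditioning on $N$, and using independence within the reserves, gives

$$E(\mu_1-\alpha_1)(e_k)^2\le2\varepsilon n+n\,p(e_k)^2,\qquad E(\nu_1-\alpha_1)(e_k)^2\le C\varepsilon n.$$

Parseval's identity gives $\sum_kp(e_k)^2\le C$. By (5), these parts contribute at most $C\varepsilon^{1-2/d}nh^2+C/\varepsilon$ in expectation to the bound of Lemma 2.

By (13), the second parts have expected mass at most $Cn(e^{-L}+e^{-cL^d})+o(n)$ on $\mathcal E$. By (6) and (17), each Fourier coefficient of $\mu_2-\alpha_2$ and $\nu_2-\alpha_2$ has second moment at most $CL^{3d}n$. Use (5), $h^{2-d}=nh^2\to\infty$, and $d\ge3$ to obtain

$$\limsup_n\frac{E\{W_2^2(\mu,\nu);\mathcal E\}}{nh^2}\le C\Big\{\varepsilon^{1-2/d}+e^{L/2}(e^{-L}+e^{-cL^d})+\frac{L^{3d}e^{-L/4}}\varepsilon\Big\}.$$

Thus $W_2^2(\mu,\nu)/(nh^2)$ is negligible.

**Step 5: conclusion.**

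Add an optimal coupling of $\nu$ and $\mu$ to $P^{\rm s}$. The result is a plan with loads (15), so it satisfies (3). This proves feasibility.

Since $r\le2$ and $|\mu|\le n$, the added coupling contributes at most $\{W_2^2(\mu,\nu)/(nh^2)\}^{r/2}$ to the distance term of $J$. The loads are bounded entrywise by those of $\bar P$ plus $u^++2v$. Moreover,

$$n^{-1}\sum_i(u_i^++2v_i)^2\le C(|u^+|/n+\varepsilon),$$

which is negligible by (13). It follows that

$$J_0\le J_B\le J(\bar P)+\delta\{1+J(\bar P)\}$$

for a negligible $\delta$. By (9), $J_0=O_p(1)$. Then (11) shows that $\mathcal Y$ is negligible, and (10) shows that $\{J(\bar P)-J_0\}_+$ is negligible. Since $J_B-J_0\ge0$ does not depend on $\varepsilon$ or $L$, it tends to zero in probability.

Finally, the expected fraction of treated units with a control within distance $th$ is at most $Ct^d$. Markov's inequality gives $\Pr(J_0<t^r/2)\le2Ct^d$. Hence $1/J_0=O_p(1)$ and $J_B/J_0\to1$. ∎

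For the extension mentioned after Theorem 1, treat the additional variables as marks, and compute $\zeta$ under the joint control law. All weights constructed before Step 3 depend only on locations. Equality of the conditional mark laws therefore gives (14) on the enlarged space. The remaining steps are unchanged.

### A.3 Proof of Corollary 1

(a) First-order optimality of $P^0$ gives

$$J_B-J_0\ge\frac\kappa n\sum_i(u_i^B-u_i^0)^2.$$

(b) Let $hd_{j1}\le hd_{j2}$ be the distances from $X'_j$ to its two nearest controls. For $0<t<1$, the mass not sent to a nearest control is at most

$$\#\{j:d_{j2}^r-d_{j1}^r\le t\}+n(J_B-J_0)/t.$$

For $R\ge1$, we have $\Pr(d_{j1}>R)\le e^{-cR^d}$. Also, $d_{j2}^r-d_{j1}^r\le t$ implies $d_{j2}-d_{j1}\le t^{1/r}$. A union bound over pairs of controls shows that this occurs together with $d_{j1}\le R$ with probability at most $CR^{2d-1}t^{1/r}$. Let $n\to\infty$, then $t\to0$, and then $R\to\infty$. ∎

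### A.4 Proof of Proposition 1

(a) Let $k$ be the number of cells. The expected number with no control is $k(1-1/k)^m=kn^{-1/2+o(1)}\to\infty$. The indicators of empty cells are negatively correlated, so their sum has variance at most its mean. With probability tending to one, the empty cells have volume $n^{-1/2+o(1)}$, and a treated unit falls in one of them. The indicator of that cell cannot be balanced.

(b) Let $A=\{\omega>\gamma\}$. Its treated count is $n\{\int_Ap+o_p(1)\}$. The total capacity of its controls is $n\{\gamma\rho\int_Aq+o_p(1)\}$, which is smaller.

(c) Let $A=[0,1/n]$ and $B_1(x)=x+(\log n)1_A(x)$. The second term tends to zero in $L^2$, so $\zeta^2=O(\log^2n)$. With probability tending to $e^{-1-\rho}$, the set $A$ holds exactly one treated unit and no control. Constraint (3) then reads

$$\sum_{i,j}P_{ij}(X_i-X'_j)=\log n.$$

Since $h=1/n$, Jensen's inequality gives $J_B\ge(\log n)^r$. Nearest neighbor distances divided by $h$ have bounded $r$th moments, so $J_0=O_p(1)$. ∎

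### A.5 Proof of Theorem 2

By (4), Theorem 1 and Assumption 5, $\hat\tau=T(u^B)+o_p(n^{-1/2})$. For any vectors $u,u'$ determined by the covariates,

$$E\big[n\{T(u)-T(u')\}^2\mid\text{covariates}\big]\le\frac{\sup\sigma_0^2}n\sum_i(u_i-u_i')^2. \tag{18}$$

Corollary 1(a) now gives $\hat\tau=T(u^0)+o_p(n^{-1/2})$. Assumption 1 and the bound $n^{-1}\sum_i(u_i^0)^2\le J_0/\kappa$ give $T(u^0)=\tau+O_p(n^{-1/2})$.

For the last assertion, let $v_i=np(X_i)/\{mq(X_i)\}$, and normalize these loads to $u^\star=(n/|v|)v$. Since $n/|v|=1+O_p(n^{-1/2})$, they obey the cap with probability tending to one. Apply Lemma 2 with $\mu_1=a$, $\nu_1=u^\star$, $\alpha_1=np$, $\ell_1=h$, and zero second parts. The Fourier coefficients of $a-np$ and $v-np$ have variance at most $Cn$. Normalization contributes $O_p(n)$ to the squared norm. Hence $W_2^2(a,u^\star)=O_p(nh^2)$.

Comparing $P^0$ with the resulting plan gives

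$$\frac1n\sum_i(u_i^0)^2\le\int\omega p+\frac{O_p(1)}\kappa+o_p(1),$$

where the $O_p(1)$ variable does not depend on $\kappa$.

For fixed $\kappa$, the mean distance under $P^0$ tends to zero. Thus $n^{-1}\sum_iu_i^0f(X_i)\to\int fp$ in probability for every Lipschitz $f$. Approximation in $L^2(q)$ and Cauchy–Schwarz extend this to $f=\omega$. Since also $n^{-1}\sum_i\omega(X_i)^2\to\int\omega p$, expanding the square gives

$$\frac1n\sum_i\{u_i^0-\omega(X_i)\}^2\le\frac{O_p(1)}\kappa+o_p(1).$$

Another application of (18) completes the proof. ∎

### A.6 Proof of Proposition 2

Add a dummy treated unit with demand $m-n$, and give it the entry $1-u_i^B$ in row $i$. All rows and columns now have integer sums. Regard the matrix as a weighted bipartite graph.

The graph of positive entries has a cycle space of dimension at most $K$. Otherwise some nonzero alternating combination of cycles would preserve all $K$ constraints. We could perturb $P^B$ along it in both directions, contradicting that $P^B$ is a vertex.

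In the subgraph of fractional entries, every nonisolated node has degree at least two. Suppose the dummy node has degree $k_0>0$ there. The cycle space of its component then has dimension at least $k_0/2$, so $k_0\le2K$. Thus at most $2K$ loads are fractional.

While fractional entries remain, choose a simple cycle of them. Alternately add and subtract a random amount $Z$ along the cycle. Let $Z$ have conditional mean zero, and let it take the positive and negative values at which an entry first reaches zero or one. Each step preserves the row and column sums and makes another entry integral. The process is a martingale that ends in a pair matching $P^*$, so $EP^*=P^B$.

A step changes either no load or exactly two loads, by $Z$ and $-Z$. Orthogonality of martingale increments gives

$$E\Big\{\sum_i(u_i^*-u_i^B)f(X_i)\Big\}^2\le\frac{(\sup f-\inf f)^2}2\sum_i\operatorname{Var}(u_i^*).$$

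The sum of variances is $\sum_iu_i^B(1-u_i^B)\le K/2$, which proves the bound.

Finally, $J(P^*)-J_0$ is nonnegative and has conditional mean $J_B-J_0$. Markov's inequality and Theorem 1 give $J(P^*)/J_0\to1$. ∎

### A.7 Proof of Theorem 3

Let $i(j)$ be the control paired with $j$. Put $A_j=Y'_j-\mu_0(X'_j)$ and $\epsilon_i=Y_i-\mu_0(X_i)$. By (4), Assumption 5, Proposition 2 and $K=o(n)$,

$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_j(A_j-\tau)-n^{-1/2}\sum_j\epsilon_{i(j)}+o_p(1).$$

The $A_j$ are iid with mean $\tau$. Condition on all covariates, the treated outcomes and the rounding. The matched controls are distinct, so the $\epsilon_{i(j)}$ are then independent and centered, with bounded fourth moments.

The mean distance within pairs tends to zero. Uniform continuity therefore gives

$$\frac1n\sum_j\sigma_0^2(X_{i(j)})\to\int\sigma_0^2p\quad\text{in probability}.$$

By Lyapunov's theorem, the second sum has a conditional normal limit with this nonrandom variance. The first sum is measurable under the conditioning and obeys the ordinary central limit theorem. Hence

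$$\sqrt n(\hat\tau-\tau)\Rightarrow N(0,V),\qquad V=\operatorname{Var}(A_1)+\int\sigma_0^2p>0.$$

The outcome difference in pair $j$ is $A_j-\epsilon_{i(j)}+\mu_0(X'_j)-\mu_0(X_{i(j)})$. The last difference has empirical mean square $o_p(1)$, again by uniform continuity. Conditional Chebyshev inequalities give

$$\frac1n\sum_jA_j\epsilon_{i(j)}\to0,\qquad \frac1n\sum_j\epsilon_{i(j)}^2\to\int\sigma_0^2p$$

in probability. Thus $S^2\to V$ in probability, and Slutsky's theorem completes the proof. ∎
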